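\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\tilde{\mathcal L}}
\newcommand{\cS}{\mathcal S}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\boldsymbol\Sigma}

\title{\textbf{One, Two, or Three Clouds: Lower Bounds and Majorizing Representatives for Distributed Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
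In the representative learning method of Casey, Wang and Li, a group of observations is replaced by one Gaussian cloud that matches the gradient of its lifted hinge loss. Their convergence guarantee leaves an error floor proportional to the group diameter $\Delta$. We ask how many clouds per group are needed to remove the floor when the objective formed from the representatives is minimized in each round.

One cloud is not enough. On a one-dimensional dataset whose lifting bandwidth is small relative to $\Delta$, and for an open set of starting points, every one-cloud score-matching method oscillates forever at distance at least $\Delta/6$ from the centralized solution. Two clouds are enough. In any dimension, for any positive definite lifting covariance, we construct a mixture of two Gaussians that matches the gradient and bounds the group loss from above at every parameter. The resulting iteration converges linearly to the centralized solution from any start with a smaller objective than every constant classifier.

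A third cloud gives an exponential improvement. Let $A$ bound the group radii, and the margins and cloud scales on the initial sublevel set, in standardized units. Among two-cloud rules that never increase the objective, the best worst-case number of rounds needed to halve the objective gap is $\exp\{\Theta(A^2)\}$. With three clouds, a number of rounds polynomial in $A$ suffices, with no further dependence on the dimension, sample size, penalty parameter or number of nodes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed learning methods save communication by doing more optimization between exchanges. When the local datasets differ, this extra work can pull the model away from the centralized solution, as happens with parameter averaging \citep{mcmahan2017}. Representative Learning addresses the problem by having the nodes exchange small sets of pseudo-observations \citep{li2022}. A recipient trains on them as if they were data. The approach is most useful when the recipient can safely train on them to completion.

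\citet{casey2026} developed this idea for support vector machines (SVMs). They lift each observation to a Gaussian distribution and summarize each class on each node by a single Gaussian, the clouded Score-Matching Representative (SMR). It reproduces the gradient of the group at the current parameter. Their Corollary~1 allows any number of local steps and bounds the limiting error by a multiple of the largest within-group diameter $\Delta$. This leaves open whether the floor comes from the analysis, from the particular choice of cloud, or from the use of a single cloud.

We show that it comes from the use of a single cloud. Score matching fixes the mass inside the margin and its mean distance from the margin boundary. These two numbers determine the Gaussian along the normal direction. They therefore determine its density at the boundary, which is its curvature, and this may be much smaller than the curvature of the data. A second cloud separates the two tasks: one cloud supplies curvature and the other supplies the mean distance. However, a single cloud that guards both sides of the boundary must also put density on the boundary, even if the data have almost none there. This makes safe two-cloud methods slow. A third cloud allows the two sides to be guarded separately.

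Throughout, a representative is a mixture of Gaussian clouds whose weights add up to the weight of its group. We prove four results.
\begin{enumerate}[label=(\roman*)]
\item At any construction point with $\bw\neq0$, two clouds suffice to match the score of a group and majorize its loss everywhere (Theorem~\ref{thm:major}).
\item From a start that improves on all constant classifiers, the error floor then disappears. With $A$ defined in \eqref{eq:A}, two clouds halve the objective gap in $\exp\{O(A^2)\}$ rounds and three clouds do so in $A^{O(1)}$ rounds (Theorem~\ref{thm:rate}). Convergence persists when groups skip arbitrarily many rounds (Corollary~\ref{cor:stale}).
\item With one cloud and accurate local minimization, the error can stay above $\Delta/6$ in every round, however the cloud is chosen (Theorem~\ref{thm:one}). The example is compatible with identical nodes and with the rule-of-thumb bandwidth.
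\item Every two-cloud rule that guarantees descent needs $\exp\{\Omega(A^2)\}$ rounds on a dataset of six points (Theorem~\ref{thm:two}). Three is therefore the smallest number of clouds that gives both descent and a round bound polynomial in $A$.
\end{enumerate}

\section{Background and Literature Review}\label{sec:bg}

Lower bounds on communication rounds are known for broad classes of distributed convex optimization methods \citep{arjevani2015} and for distributed linear programming \citep{assadi2019}. Our lower bounds measure a different resource, the number of pseudo-observations on which the recipient trains. They do not apply to a recipient that extracts gradients from the messages and runs some other algorithm.

\subsection{Representative Learning with Clouds}

Score-matching point representatives were proposed by \citet{li2022}. Clouded representatives were introduced for quantile regression by \citet{liwang2026} and carried over to SVMs by \citet{casey2026}. These two papers are the closest to ours. Both observe that rebuilding the clouds after every gradient step reproduces centralized gradient descent. \citet{liwang2026} also bound the error of the fully minimized representative risk by a multiple of the distance from the construction points to the solution. That bound is a contraction when the curvature mismatch is small relative to the strong convexity constant. Their implementation splits each site into two groups and reduces the number of local steps when it detects oscillation. Our guarantees need neither a small mismatch nor a limit on the local steps.

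\citet{ma2024} study how many components a Gaussian mixture needs in order to approximate another mixture. Our representatives need not be close to the data in distribution. This is why a constant number of components is enough.

\subsection{Surrogate Objectives and Majorization}

Repeatedly minimizing a tangent upper bound is the majorization--minimization principle \citep{lange2000}. \citet{groenen2008} apply it to SVMs with quadratic upper bounds. The additional requirement here is that the upper bound be the hinge risk of a few Gaussian pseudo-observations with the original label and total weight. Domination of all hinge risks is the lift zonoid order of \citet{koshevoy1998}. Moving mass toward the ends of an interval to bound a convex expectation, as our construction does, goes back to the Edmundson--Madansky inequality \citep{madansky1959}.

We borrow two further ideas. The passage from a local curvature comparison to a global linear rate follows the Hessian-stability argument of \citet{karimireddy2018}; see also \citet{bach2010}. The monotone quantity used for stale representatives is that of incremental majorization \citep{neal1998,mairal2015}.

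\section{Multi-Cloud Representative Learning for Distributed SVM}\label{sec:method}

\subsection{Lifted SVM and Representative Rules}

A node--class group $g$ consists of a label $c\in\{-1,1\}$, observations $\bx_i\in\mathbb R^p$ with mean $\bar\bx_g$, and a lifting covariance $\bS_g\succ0$. Its lifted law $P_g$ is the average of the laws $N(\bx_i,\bS_g)$. For $\theta=(\bw,b)$, an affine function $r$ and a law $Q$, write
\[
r_\theta(\bx)=1-c(\bw^\top\bx+b),\qquad s_g(\theta)=\sqrt{\bw^\top\bS_g\bw},\qquad \ell_Q(r)=\E_Q\,r(\bX)_+,
\]
and put $\ell_Q(\theta)=\ell_Q(r_\theta)$. The objective in Theorem~1 of \citet{casey2026}, divided by the penalty parameter $C$, is
\begin{equation}\label{eq:L}
\cL(\theta)=\frac\lambda2\|\bw\|^2+\sum_g\alpha_g\,\ell_{P_g}(\theta),\qquad \lambda=1/C.
\end{equation}
The weights $\alpha_g$ are positive and sum to one, and both labels occur. Then $\cL$ is convex and coercive. Let $\theta^*$ be a minimizer and $\cL^*$ the minimum.

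An \emph{$m$-cloud representative} of $P$ at an \emph{anchor} $\theta$ with $\bw\ne0$ is a probability mixture $Q$ of at most $m$ nondegenerate Gaussians such that $\nabla\ell_Q(\theta)=\nabla\ell_P(\theta)$. Since
\[
\nabla\ell_Q(\theta)=-c\,\E_Q\big[(\bX,1);\,r_\theta(\bX)>0\big],
\]
score matching also gives $\ell_Q(\theta)=\ell_P(\theta)$. An \emph{$m$-cloud rule} chooses such a representative from the group, the anchor and, if desired, $C$. It does not see the other groups or the weights $\alpha_g$. Clouded SMR is a one-cloud rule.

In round $t$, every $P_g$ in \eqref{eq:L} is replaced by its representative at $\theta^{(t)}$. This gives a convex objective $\tL^{(t)}$, and $\theta^{(t+1)}$ is obtained by minimizing it, exactly or approximately. This is the synchronized iteration of Corollary~1 in \citet{casey2026}. We call a rule a \emph{descent rule} if, for every instance and every anchor, exact minimization of $\tL^{(t)}$ does not increase $\cL$.

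We write $\zeta$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $h(a)=a\Phi(a)+\phi(a)$. Thus $\E(\mu+s\zeta)_+=s\,h(\mu/s)$, which increases in both $\mu$ and $s$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The standard Mills ratio estimates give, for all real $a$,
\begin{equation}\label{eq:mills}
\begin{gathered}
\Phi(-|a|)\lesssim\phi(a)\lesssim(1+|a|)\Phi(a),\qquad
\frac{\Phi(a)}{1+|a|}\lesssim h(a)\lesssim(1+|a|)\Phi(a),\\
e^{-a^2}\lesssim h(-|a|)\le\phi(a).
\end{gathered}
\end{equation}
The normal hazard rate is increasing. Hence, if $f$ is a multiple of a normal density and has mass $\pi$ on $(0,\infty)$, then for $u\ge0$,
\begin{equation}\label{eq:hazard}
\int_0^u f\ \ge\ \pi\big(1-e^{-uf(0)/\pi}\big)\ \ge\ \tfrac12\min\{uf(0),\pi\}.
\end{equation}

\subsection{Majorizing Clouded Representatives}\label{sec:construction}

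Fix a group of $n$ observations and an anchor $\theta$ with $\bw\neq0$, and drop the group index. Let $T=r_\theta(\bx)/s(\theta)$. Let $\bY\in\mathbb R^{p-1}$ be the component of $\bS^{-1/2}(\bx-\bar\bx)$ orthogonal to $\bS^{1/2}\bw$, in an orthonormal basis. In the affine coordinates $(T,\bY)$, the margin boundary is $T=0$ and observation $i$ has law $N((a_i,\by_i),I)$. Set
\[
\Lambda=\max\Big\{\Lambda_0,\ \max_i|a_i|,\ \max_i\|\by_i\|\Big\},
\]
where $\Lambda_0$ is a sufficiently large absolute constant. Through Lemma~\ref{lem:upper}, the hidden constants do not depend on $\Lambda_0$, so a spare factor of $\Lambda$ absorbs them.

Define the masses, moments and transverse means on the two sides of the boundary, and the density on it:
\[
M_\pm=P(\pm T>0),\quad V_\pm=\E_P(\pm T)_+,\quad \bar\by_\pm=\E_P[\bY\mid\pm T>0],\quad f_P=\frac1n\sum_i\phi(a_i).
\]
Then $\|\bar\by_\pm\|\le\Lambda$, and \eqref{eq:mills} gives
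\begin{equation}\label{eq:basic}
\phi(\Lambda)\le f_P\lesssim\Lambda M_\pm,\qquad M_\pm/\Lambda\lesssim V_\pm\lesssim\Lambda M_\pm .
\end{equation}
We use three scales,
\[
\tau=\Lambda^{-4},\qquad \rho=\Lambda^{8},\qquad \varsigma=\Lambda^8/f_P .
\]
We first construct the law of $T$. It depends on two numbers $\pi_\pm\in[M_\pm/2,M_\pm]$, which are chosen in Lemma~\ref{lem:marginal}. The mass, moments and density of a cloud always include its mixture weight.

\paragraph{Near clouds.}
For $m=2$, use the single near cloud
\[
(\pi_++\pi_-)\,N(a'\tau,\tau^2),\qquad \Phi(a')=\frac{\pi_+}{\pi_++\pi_-}.
\]
For $m=3$, use one near cloud on each side,
\[
\frac{\pi_\pm}{\Phi(\xi_\pm)}\,N(\pm\xi_\pm\tau,\tau^2),\qquad\text{where }\xi_\pm>0\text{ solves }M_\pm\phi(\xi_\pm)=\Lambda\tau f_P .
\]
Let $M'_\pm$ and $V'_\pm$ be the contributions of the near clouds to the mass of $\{\pm T>0\}$ and to the mean of $(\pm T)_+$.

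\paragraph{Far cloud.}
Add the cloud $\eta\,N(a''\varsigma,\varsigma^2)$, where $\eta>0$ and $a''$ solve the two equations
\begin{equation}\label{eq:far}
\eta\varsigma\,h(\pm a'')=V_\pm-V'_\pm .
\end{equation}

\begin{lemma}[Matching both sides of the boundary]\label{lem:marginal}
The clouds above are well defined. For a suitable choice of $\pi_\pm$, their sum is a probability law $Q$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Q(\pm T>0)=M_\pm$ and $\E_Q(\pm T)_+=V_\pm$.
\item Every cloud is a multiple of some $N(as,s^2)$ with $|a|\le2\Lambda$ and $s\ge\tau$.
\item For each sign, some near cloud has mass at least $M_\pm/2$ on $\{\pm T>0\}$ and density at least $\Lambda f_P/2$ at zero.
\item The far cloud has mass $O(\Lambda^{-6})M_\pm$ on $\{\pm T>0\}$. Also $V'_\pm\lesssim\Lambda^{-3}M_\pm$ and $V'_\pm\le V_\pm/2$.
\item The density $f_Q$ of $Q$ at zero satisfies $f_Q\lesssim\Lambda^4e^{\Lambda^2/2}f_P$ if $m=2$, and $f_Q\lesssim\Lambda f_P$ if $m=3$.
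\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=2$. Then $M'_\pm=\pi_\pm$. Since $\Phi(\pm a')\ge M_\pm/2\ge\Phi(-\Lambda)/2$, we have $|a'|\le2\Lambda$. The near density at zero is at most $1/\tau$. By \eqref{eq:mills} and \eqref{eq:basic}, it is at least a constant times $\min(\pi_+,\pi_-)/\tau\gtrsim\Lambda^3f_P$.

Let $m=3$. By \eqref{eq:basic},
\[
\phi(2\Lambda)\le\Lambda^{-3}\phi(\Lambda)\le\Lambda\tau f_P/M_\pm\lesssim\Lambda^{-2},
\]
so $\xi_\pm$ exists and is at most $2\Lambda$. The near cloud with sign $\pm$ has weight in $[M_\pm/2,2M_\pm]$. Its density at zero therefore lies in $[\Lambda f_P/2,2\Lambda f_P]$. Its mass on its own side is $\pi_\pm$, and its mass on the other side is at most
\[
2M_\pm\Phi(-\xi_\pm)\lesssim\Lambda\tau f_P\lesssim\Lambda^{-2}M_\mp .
\]

In both cases, $0\le M'_\pm-\pi_\pm\lesssim\Lambda^{-2}M_\pm$. By \eqref{eq:mills} and \eqref{eq:basic},
\[
V'_\pm\lesssim\Lambda\tau M'_\pm\lesssim\Lambda^{-3}M_\pm\lesssim\Lambda^{-2}V_\pm .
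\]
The map $a\mapsto h(a)/h(-a)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Hence \eqref{eq:far} has a unique solution, which is continuous in $\pi_\pm$. The ratio of the two right-hand sides, in either order, is at most $2h(\Lambda)/h(-\Lambda)\le h(2\Lambda)/h(-2\Lambda)$. Thus $|a''|\le2\Lambda$. The far masses satisfy
\[
M''_\pm=\eta\Phi(\pm a'')\lesssim\Lambda V_\pm/\varsigma\lesssim\Lambda^{-6}M_\pm .
\]

It follows that $\pi_\pm\mapsto M_\pm-(M'_\pm-\pi_\pm)-M''_\pm$ maps the rectangle $[M_+/2,M_+]\times[M_-/2,M_-]$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $M'_\pm+M''_\pm=M_\pm$. This and \eqref{eq:far} give (a), and the total weight is one. Parts (b)--(d) were shown above. Part (e) follows from the bounds on the near densities, from $f_P\ge\phi(\Lambda)$, and from the fact that the far density is at most $1/\varsigma\le f_P$.
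\end{proof}

\paragraph{Transverse coordinates.}
Within each cloud, let $e_\pm=\E[\,|T|\mid\pm T>0]$ and set
\begin{equation}\label{eq:Y}
\bY=\frac{(T+e_-)\bar\by_++(e_+-T)\bar\by_-}{e_++e_-}+\rho\,\boldsymbol\zeta=:\by^\circ+\mathbf qT+\rho\,\boldsymbol\zeta,
\end{equation}
where $\boldsymbol\zeta\sim N(0,I_{p-1})$ is independent of $T$. Each cloud is now a nondegenerate Gaussian on $\mathbb R^p$, and we continue to call the mixture $Q$. Every cloud satisfies $\E[\bY\mid\pm T>0]=\bar\by_\pm$. Together with Lemma~\ref{lem:marginal}(a), this gives
\begin{equation}\label{eq:match}
\E_Q[r;\pm T>0]=\E_P[r;\pm T>0]\qquad\text{for every affine }r .
\end{equation}
In particular, $Q$ matches the score at the anchor. In the original coordinates, each covariance is $\rho^2\bS$ plus a matrix of rank at most two. Once $\bS$ has been sent, a representative is described by $O(p)$ numbers.

\subsection{Theoretical Analysis}

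The amount by which a loss exceeds its linearization at the anchor is
\[
D_Q(r)=\ell_Q(r)-\E_Q[r;T>0]=\E_Q\big[\,|r|;\ rT<0\big].
\]
By \eqref{eq:match}, $\ell_Q-\ell_P=D_Q-D_P$. These quantities are positively homogeneous in $r$, so we mainly consider
\begin{equation}\label{eq:r}
r=T-\beta-\bv^\top\bY,\qquad\text{and we put }\omega=\rho\|\bv\| .
\end{equation}
In \eqref{eq:Y}, both $\by^\circ$ and $\E\bY$ are convex combinations of $\bar\by_\pm$, so their norms are at most $\Lambda$. Also $e_++e_-\ge h(0)\tau$, so $\|\mathbf q\|\le6\Lambda^5$. Therefore, when $\|\bv\|\le\Lambda^{-6}$, under each cloud
\begin{equation}\label{eq:cloudform}
r=\chi T-\beta'-\omega\zeta,\qquad \chi\in[\tfrac12,2],\quad|\beta'-\beta|\le\Lambda\|\bv\|,
\end{equation}
with $\zeta$ independent of $T$.

\begin{lemma}[Local curvature of the data]\label{lem:local}
Let
\[
H(\beta,\bv)=\frac1n\sum_i\phi(a_i)\big\{(\beta+\bv^\top\by_i)^2+\|\bv\|^2\big\}.
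\]
If $|\beta|\le\Lambda^{-1}$ and $\|\bv\|\le\Lambda^{-2}$, then $D_P(r)\asymp H(\beta,\bv)$.
\end{lemma}

\begin{proof}
Let $U_i=\beta+\bv^\top\by_i+\|\bv\|\zeta$. Since $T$ and $\bY$ are independent under each observation,
\[
D_P(r)=\frac1n\sum_i\phi(a_i)\,\E\int_0^{U_i}(U_i-u)\,e^{a_iu-u^2/2}\,du .
\]
The Gaussian variable $\Lambda U_i$ has mean at most $2$ in absolute value and variance at most $1$. By the Cauchy--Schwarz inequality, the expectation above is at most $\E[U_i^2e^{\Lambda|U_i|}]\lesssim\E U_i^2$. On the event $|\zeta|\le1$, the exponential factor is bounded below by an absolute constant. By symmetry of $\zeta$, $\E[U_i^2;|\zeta|\le1]\gtrsim\E U_i^2$, which gives the lower bound.
\end{proof}

\begin{theorem}[Global majorization]\label{thm:major}
For every group with $\bS\succ0$, every anchor with $\bw\neq0$ and $m\in\{2,3\}$, the mixture $Q$ is an $m$-cloud representative, and $\ell_Q(\theta')\ge\ell_P(\theta')$ for all $\theta'\in\mathbb R^{p+1}$. Both constructions are therefore descent rules.
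\end{theorem}

\begin{proof}
We show that $\ell_Q(r)\ge\ell_P(r)$ for every affine $r$. By \eqref{eq:match}, $P$ and $Q$ have the same mean, so $\ell_Q-\ell_P$ is unchanged when $r$ is replaced by $-r$. By homogeneity and continuity, we may assume that $r$ has the form \eqref{eq:r}. The properties of $Q$ established above are symmetric in the two sides. Replacing $(r,T)$ by $(-r,-T)$ if necessary, we may also assume that $\beta\ge0$.

\smallskip\noindent\emph{Case 1: $\|\bv\|\ge\Lambda^{-6}$.}
Put $k=\Lambda(1+\|\bv\|)$, $x=\beta/k$ and $j=\omega/k$, so that $j\ge\Lambda/2$. Under each observation, $r$ has mean at most $k-\beta$ and standard deviation at most $k$. Under each near cloud, it has mean at least $-k-\beta$ and standard deviation at least $\omega$. The near clouds have total weight at least $1/2$ by Lemma~\ref{lem:marginal}(c). Hence
\[
\ell_P(r)\le k\,h(1-x),\qquad \ell_Q(r)\ge\frac{kj}2\,h\Big(-\frac{x+1}j\Big).
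\]
If $x\ge3$, then $(x+1)/j\le x-1$ and the claim follows. If $x<3$, it follows from $(j/2)h(-2)\ge h(1)$.

\smallskip
In the remaining cases $\|\bv\|<\Lambda^{-6}$, so \eqref{eq:cloudform} applies.

\smallskip\noindent\emph{Case 2: $\beta\ge\Lambda^2$.}
Under each observation, $r$ has mean at most $-\beta/2$ and standard deviation at most $2$. Thus $\ell_P(r)\le2h(-\beta/4)\le e^{-\beta^2/32}$. Adding the two equations \eqref{eq:far} gives $\eta\varsigma\,\E|a''+\zeta|\ge\frac12\E_P|T|\ge\frac12\E|\zeta|$, so $\eta\varsigma\gtrsim1/\Lambda$. Keep only the far cloud, and apply Jensen's inequality to $\zeta$ in \eqref{eq:cloudform}. Since $(\chi T-\beta')_+\ge\frac12(T-4\beta)_+$ and $|a''-4\beta/\varsigma|\le3\beta/\Lambda$,
\[
\ell_Q(r)\ge\frac{\eta\varsigma}2\,h\Big(a''-\frac{4\beta}\varsigma\Big)\gtrsim\Lambda^{-1}e^{-9\beta^2/\Lambda^2}.
\]
This exceeds the bound on $\ell_P(r)$, because $\beta\ge\Lambda^2$ and $\Lambda$ is large.

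\smallskip\noindent\emph{Case 3: $\Lambda^{-2}\le\beta\le\Lambda^2$.}
Keep only the far cloud and use $r_+\ge r\mathbf 1\{T>0\}$. By Lemma~\ref{lem:marginal}(d),
\[
\ell_Q(r)\ge V_+-V'_+-(\beta+\bv^\top\bar\by_+)M''_+\ge V_+-O(\Lambda^{-3})M_+ .
\]
The loss $\ell_P(r)$ decreases in $\beta$, so it is at most its value at $\beta=\Lambda^{-2}$. By Lemma~\ref{lem:local} and \eqref{eq:basic}, that value is
\[
V_+-(\Lambda^{-2}+\bv^\top\bar\by_+)M_++O(\Lambda^{-4})f_P=V_+-\Lambda^{-2}M_++O(\Lambda^{-3})M_+ .
\]
Hence $\ell_P(r)\le\ell_Q(r)$.

\smallskip\noindent\emph{Case 4: $0\le\beta\le\Lambda^{-2}$.}
Put $u=\beta+\Lambda\|\bv\|\le2\Lambda^{-2}$. Lemma~\ref{lem:local} gives $D_P(r)\lesssim f_Pu^2$. Consider the near cloud of Lemma~\ref{lem:marginal}(c) for the positive side. If $\zeta\ge1$, then $\beta'+\omega\zeta\ge u$. If also $0<T\le u/4$, then $r\le-u/2$. By \eqref{eq:hazard},
\[
D_Q(r)\gtrsim u\min\{\Lambda f_Pu,\ M_+\}\gtrsim\Lambda f_Pu^2,
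\]
where we used $M_+\gtrsim f_P/\Lambda\ge\Lambda f_Pu/2$. The spare factor $\Lambda$ gives $D_Q(r)\ge D_P(r)$.

\smallskip
Finally, if $\theta'$ minimizes the representative objective $\tL$ built at $\theta$, then $\cL(\theta')\le\tL(\theta')\le\tL(\theta)=\cL(\theta)$.
\end{proof}

The speed of convergence depends on how far $D_Q$ exceeds $D_P$ near the anchor. This is where the two constructions differ.

\begin{lemma}[Local curvature of the representative]\label{lem:upper}
Let $\Gamma_2=\Lambda^{20}e^{\Lambda^2/2}$ and $\Gamma_3=\Lambda^{17}$. If $|\beta|,\|\bv\|\le\Lambda^{-13}$, then the $m$-cloud construction satisfies $D_Q(r)\lesssim\Gamma_mH(\beta,\bv)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:marginal}(b), the $T$-density $f$ of each cloud satisfies $f(u)\le f(0)\exp(2\Lambda^5|u|)$. Put $U=\beta'+\omega\zeta$ in \eqref{eq:cloudform}. The mean and variance of $\Lambda^5U$ are at most one in absolute value. The contribution of the cloud to $D_Q(r)$ is therefore
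\[
\E\int_0^{U/\chi}(U-\chi u)f(u)\,du\le f(0)\,\E\big[U^2e^{4\Lambda^5|U|}\big]\lesssim f(0)\big(\beta^2+\rho^2\|\bv\|^2\big).
\]
For every $i$, $\beta^2+\rho^2\|\bv\|^2\le3\rho^2\{(\beta+\bv^\top\by_i)^2+\|\bv\|^2\}$. Summing over the clouds gives $D_Q(r)\lesssim\rho^2(f_Q/f_P)H(\beta,\bv)$. Now apply Lemma~\ref{lem:marginal}(e).
\end{proof}

We next consider all groups together. Assume that the starting point improves on every constant classifier:
\begin{equation}\label{eq:start}
\cL(\theta^{(0)})<\min_b\cL(\mathbf 0,b).
\end{equation}
Then $\cS=\{\theta:\cL(\theta)\le\cL(\theta^{(0)})\}$ is compact and convex, and it avoids $\bw=0$. The objective is strictly convex on $\cS$, so $\theta^*$ is unique. Define
\begin{equation}\label{eq:A}
A=\max_g\max_{i\in g}\ \max\left\{\big\|\bS_g^{-1/2}(\bx_i-\bar\bx_g)\big\|,\ \sup_{\theta,\theta'\in\cS}\frac{|r_\theta(\bx_i)|+s_g(\theta)}{s_g(\theta')}\right\}.
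\end{equation}
This number is finite and at least one. It plays the role of the bound on the standardized margins in Lemma~1 of \citet{casey2026}.

\begin{theorem}[Convergence without an error floor]\label{thm:rate}
Assume \eqref{eq:start} and use the $m$-cloud construction, $m\in\{2,3\}$. Suppose that $\theta^{(t+1)}$ achieves at least half of the largest possible decrease of $\tL^{(t)}$ from $\theta^{(t)}$. Then $\theta^{(t)}\to\theta^*$ and
\[
\cL(\theta^{(t)})-\cL^*\le\Big(1-\frac1{N_m}\Big)^t\big\{\cL(\theta^{(0)})-\cL^*\big\},
\qquad N_2\lesssim A^{23}e^{A^2/2},\quad N_3\lesssim A^{20}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:major}, all iterates lie in $\cS$. At an anchor in $\cS$, the value of $\Lambda$ for each group is at most $\max\{\Lambda_0,A\}$. Lemmas~\ref{lem:local} and~\ref{lem:upper} remain true if $\Lambda$ is enlarged in their statements, so we use this common value.

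Let $\theta=\theta^{(t)}$ and $\theta_\gamma=\theta+\gamma(\theta^*-\theta)$. For one group, put $s=s_g(\theta)$ and write
\[
r_{\theta^*}=s\,(\chi_*T-\beta_*-\bv_*^\top\bY).
\]
Computing the variance under one observation gives $\chi_*^2+\|\bv_*\|^2=s_g(\theta^*)^2/s^2\le\Lambda^2$. At $\bar\bx_g$ we have $\bY=0$, $|T|\le\Lambda$ and $|r_{\theta^*}|\le\Lambda s$, so $|\beta_*|\le2\Lambda^2$. Furthermore,
\[
r_{\theta_\gamma}=s\big\{(1-\gamma+\gamma\chi_*)T-\gamma\beta_*-\gamma\bv_*^\top\bY\big\}.
\]
Let $\gamma_0=\Lambda^{-3}/4$. For $0\le\gamma\le\gamma_0$, the coefficient $1-\gamma+\gamma\chi_*$ lies in $[1/2,2]$. Since $H$ is a quadratic form, the two lemmas give
\[
D_P(r_{\theta_{\gamma_0}})\gtrsim s\gamma_0^2H(\beta_*,\bv_*),\qquad
D_Q(r_{\theta_\gamma})\lesssim\Gamma_m\,s\gamma^2H(\beta_*,\bv_*)\quad\text{for }\gamma\le\Lambda^{-15}/4 .
\]

Put $G=-\nabla\cL(\theta)^\top(\theta^*-\theta)$. By convexity, $G\ge\cL(\theta)-\cL^*$ and $\cL(\theta_{\gamma_0})\le\cL(\theta)$. Sum the last display over the groups and add the quadratic penalty. For an absolute constant $C_1\ge1$, we obtain
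\[
\tL^{(t)}(\theta_\gamma)-\cL(\theta)+\gamma G
\le C_1\Gamma_m\frac{\gamma^2}{\gamma_0^2}\big\{\cL(\theta_{\gamma_0})-\cL(\theta)+\gamma_0G\big\}
\le C_1\Gamma_m\frac{\gamma^2}{\gamma_0}\,G .
\]
The choice $\gamma=\gamma_0/(2C_1\Gamma_m)$ is admissible and gives $\min\tL^{(t)}\le\cL(\theta)-\gamma G/2$. Therefore
\[
\cL(\theta^{(t+1)})\le\tL^{(t)}(\theta^{(t+1)})\le\cL(\theta)-\frac\gamma4\{\cL(\theta)-\cL^*\}.
\]
This is the stated rate, with $N_m=32C_1\Lambda^3\Gamma_m$. The iterates converge because $\cS$ is compact and $\theta^*$ is unique.
\end{proof}

A majorizing representative remains an upper bound however far the model moves. This gives an answer, for these representatives, to the question of partial participation raised by \citet{casey2026}.

\begin{corollary}[Stale representatives]\label{cor:stale}
Assume \eqref{eq:start}, and let all groups build the representatives of Section~\ref{sec:construction} at $\theta^{(0)}$. In each later round $t$, an arbitrary set of groups rebuilds at $\theta^{(t)}$ and the others keep their old representatives. Let $\theta^{(t+1)}$ minimize the resulting objective $\tL^{(t)}$. If every group rebuilds infinitely often, then $\theta^{(t)}\to\theta^*$.
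\end{corollary}

\begin{proof}
Write $\tL^{(t)}=\cL+\sum_ge_{g,t}$, where $e_{g,t}\ge0$ is the weighted excess loss of the representative of group $g$. Let $W_t=\tL^{(t)}(\theta^{(t+1)})$. A new representative has zero excess at its anchor, so
\begin{equation}\label{eq:W}
W_t\le W_{t-1}-\sum_{g\text{ rebuilt in round }t}e_{g,t-1}(\theta^{(t)}).
\end{equation}
Thus $\cL(\theta^{(t+1)})\le W_t\le\cL(\theta^{(0)})$, the iterates stay in $\cS$, and $W_t$ converges.

Clouds built at anchors in $\cS$ have bounded means, and their covariance eigenvalues are bounded above and away from zero. Hence the $e_{g,t}$ have uniformly bounded first and second derivatives on a neighborhood of $\cS$. Since they are nonnegative, their gradients tend to zero along any sequence in $\cS$ on which their values do.

Pass to a subsequence along which $e_{g,t}(\theta^{(t+1)})\to\bar e_g$ for every $g$. Put $\mathcal G=\{g:\bar e_g>0\}$ and $F_t=\cL+\sum_{g\in\mathcal G}e_{g,t}$. Then $\nabla F_t(\theta^{(t+1)})\to0$ and $F_t(\theta^{(t+1)})=W_t-o(1)$. Each $F_t$ is the penalty plus a convex loss whose Hessian on $\cS$ is uniformly bounded and whose second derivative in $b$ is uniformly positive. So the $F_t$ are uniformly strongly convex on $\cS$.

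Suppose that $\mathcal G$ is nonempty, and let $t'>t$ be the first round in which one of its members rebuilds. Then $F_t(\theta^{(t')})\le W_{t'-1}\le W_t$, and strong convexity gives $\theta^{(t')}-\theta^{(t+1)}\to0$. By \eqref{eq:W}, $W_{t'-1}-W_{t'}\ge\min_{g\in\mathcal G}\bar e_g-o(1)$. This contradicts the convergence of $W_t$. Hence $\mathcal G$ is empty and $F_t=\cL$, so $W_t\to\cL^*$ along the subsequence. By monotonicity this holds along the whole sequence, and $\theta^{(t)}\to\theta^*$.
\end{proof}

\section{Lower-Bound Examples}\label{sec:lower}

\subsection{Setup}

Both examples have $p=1$, a free intercept and one group for each class. For $w>0$, define the thresholds $z_c=(1-cb)/w$, and let $Z_c=cX$ for $X$ drawn from the lifted law of class $c$. Then $r_\theta(X)=w(z_c-Z_c)$, and
\begin{equation}\label{eq:threshold}
\cL=\frac\lambda2w^2+w\sum_c\alpha_c\,\E(z_c-Z_c)_+,\qquad w=\frac2{z_++z_-}.
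\end{equation}
The same formula holds for $\tL$ with the representative laws. Score matching preserves $\Pr(Z_c<z_c)$ and $\E(z_c-Z_c)_+$ at the anchor.

A rectangle of positive thresholds corresponds to a convex quadrilateral of parameters $(w,b)$. Sublevel sets of convex functions are connected. Hence a sublevel set that meets such a rectangle and misses its boundary lies inside it. We use this fact repeatedly.

\subsection{One Cloud: Recovery of the Centralized Solution}

\begin{theorem}[A persistent error of order $\Delta$]\label{thm:one}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $C=2$ and $\alpha_\pm=1/2$. In class $c$, let one quarter of the observations equal $c$ and the rest equal $c(1+\Delta)$. Let the lifting variance be $\sigma^2$, where $0<\Delta\le\epsilon_0$ and $0<\sigma\le\epsilon_0\Delta$. With $u_c=(z_c-1)/\Delta$, define
\[
\mathcal B_0=\{\theta:(u_+,u_-)\in[0.7,0.8]^2\},\qquad \mathcal B_1=\{\theta:(u_+,u_-)\in[1.4,1.8]^2\}.
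\]
Suppose that $\theta^{(0)}\in\mathcal B_0$, that each round uses one-cloud representatives, and that $\theta^{(t+1)}$ minimizes $\tL^{(t)}$ to within $\epsilon_0\Delta$. Then the iterates alternate between $\mathcal B_0$ and $\mathcal B_1$, and
\[
|w^{(t)}-w^*|\ge\Delta/6\qquad\text{for every }t\ge0 .
\]
\end{theorem}

\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero with $\epsilon_0$, uniformly over the anchors considered. Let $U_c=(Z_c-1)/\Delta$. For any laws with $\E|U_c|\le4$, formula \eqref{eq:threshold} with $\lambda=1/2$ gives, on $[0,2]^2$,
\begin{equation}\label{eq:median}
\frac{2\cL-\lambda}\Delta=\sum_c\Big\{\E(u_c-U_c)_+-\frac{u_c}2\Big\}+O(\Delta)
=\frac12\sum_c\E|u_c-U_c|+\text{constant}+O(\Delta).
\end{equation}
For the data, $U_c$ has law $\frac14N(0,\sigma^2/\Delta^2)+\frac34N(1,\sigma^2/\Delta^2)$. So $\E|u-U_c|=\frac14|u|+\frac34|u-1|+o(1)$, and the centralized solution has $u_c^*=1+o(1)$.

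At an anchor with coordinate $u$, a cloud $N(\mu,s^2)$ for $U_c$ matches the score exactly when
\[
\Phi(a)=\Pr(U_c<u),\qquad s\,h(a)=\E(u-U_c)_+,\qquad \mu=u-as .
\]
These equations have a unique solution, so every one-cloud method coincides here with clouded SMR.

If $u\in[0.7,0.8]$, the first two right-hand sides are $1/4+o(1)$ and $u/4+o(1)$. Let $a_0=\Phi^{-1}(1/4)=-0.674\ldots$, for which $\phi(a_0)=0.3177\ldots$ and $h(a_0)=0.1491\ldots$. Then $s\le2$ and
\[
\mu=\frac{\phi(a_0)}{h(a_0)}\,u+o(1)\in[1.48,1.72].
\]
If $u\in[1.4,1.8]$, the right-hand sides are $1-o(1)$ and $u-3/4+o(1)$. Then $a\to\infty$ and $h(a)/a\to1$, so $s=o(1)$ and $\mu=3/4+o(1)$.

By compactness, there is $\delta_0>0$ such that $\E|0.04-s\zeta|-\E|s\zeta|\ge\delta_0$ for all $s\in[0,2]$. Apply \eqref{eq:median} to $\tL^{(t)}$ on the square of half-width $0.04$ centered at $(\mu_+,\mu_-)$. On the boundary of this square, $\tL^{(t)}$ exceeds its value at the center by at least $\delta_0\Delta/4-O(\Delta^2)>\epsilon_0\Delta$. Hence the next iterate lies in the square. The square lies in $\mathcal B_1$ when the anchor is in $\mathcal B_0$, and in $\mathcal B_0$ when the anchor is in $\mathcal B_1$.

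Finally, $w=1/\{1+\Delta(u_++u_-)/2\}$. On both sets, $|w-w^*|\ge(0.2-o(1))\Delta\ge\Delta/6$.
\end{proof}

\begin{remark}[Relation to the original algorithm]
The rule-of-thumb bandwidth of \citet{casey2026} gives $\sigma\asymp n^{-1/5}\Delta$ for these groups, so the theorem applies to it for all large group sizes divisible by four. The representative objectives are uniformly smooth near $\mathcal B_0\cup\mathcal B_1$. Gradient descent with a small constant step and sufficiently many local steps therefore meets the required accuracy in every round. Thus the error floor in their Corollary~1 cannot be removed, although we do not claim that its constant is sharp.

In their Algorithm~1, each node uses its own data exactly. If $K$ identical nodes hold both groups and start at the same point, each minimizes $K^{-1}\cL+(1-K^{-1})\tL^{(t)}$. This changes \eqref{eq:median} by $O(1/K)$, so the same oscillation occurs for all large $K$. It needs no heterogeneity between nodes.
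\end{remark}

\subsection{Two Clouds: Number of Communication Rounds}

We now show that the exponential factor in $N_2$ cannot be avoided by any two-cloud descent rule.

\begin{theorem}[Two-cloud descent is exponentially slow]\label{thm:two}
There are positive absolute constants $R$, $C_0$ and $c_0$ with the following property. Let $\alpha_\pm=1/2$, and let class $c$ consist of the three observations
\[
c(1-R),\qquad c(R-1),\qquad c(R+1),
\]
with lifting variance $\sigma^2$. Suppose that $C_0\le C\le\exp\{1/(16\sigma^2)\}$, and let $\theta^{(0)}=(1/R,0)$. Then \eqref{eq:start} holds and $A\asymp1/\sigma$. For every two-cloud descent rule and all iterates satisfying $\tL^{(t)}(\theta^{(t+1)})\le\tL^{(t)}(\theta^{(t)})$,
\[
\cL(\theta^{(t)})-\cL^*>\tfrac12\big\{\cL(\theta^{(0)})-\cL^*\big\}\qquad\text{for all }t\le c_0C .
\]
In particular, for the largest allowed $C$, halving the gap takes $\exp\{\Omega(A^2)\}$ rounds.
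\end{theorem}

\begin{proof}
We choose $R$ large and then $C_0$ large, so that $\lambda=1/C$ and $\sigma$ are small. Put $u_c=z_c-R$ and
\[
B(u)=\E(R+u-Z_c)_+-\tfrac23(R+u).
\]
The first two observations sum to zero, and $h(x)=x+h(-x)$. Hence
\[
B(u)=\frac\sigma3\Big\{h\Big(\frac{1-2R-u}\sigma\Big)+h\Big(\frac{-1-u}\sigma\Big)+h\Big(\frac{u-1}\sigma\Big)\Big\}.
\]
It follows that
\begin{equation}\label{eq:B}
\begin{aligned}
B(u)&=\tfrac13(|u|-1)_++O(\sigma)&&\text{for }|u|\le6,\\
B(u)+|B'(u)|&\lesssim e^{-1/(8\sigma^2)}\le\lambda^2&&\text{for }|u|\le\tfrac12 .
\end{aligned}
\end{equation}

Fix an anchor $u^\circ=(u_+^\circ,u_-^\circ)$ with $\|u^\circ\|_\infty\le1/2$. Let $Q_c$ be the law of $Z_c$ under the representative, and define $\tilde B_c$ from $Q_c$ in the same way as $B$. This function is convex and $1$-Lipschitz, with
\[
\tilde B_c'(u)=Q_c(Z_c<R+u)-\tfrac23 .
\]
Its value and derivative at $u_c^\circ$ equal those of $B$.

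\smallskip\noindent\emph{Step 1: descent requires mass on both sides of the anchor.}
The rule does not see the weights, so it produces the same $Q_\pm$ when $\alpha_c=(1+c\delta)/2$. We use $\delta=\pm1/5$, which corresponds to three copies of one group and two of the other. By \eqref{eq:threshold},
\begin{equation}\label{eq:Psi}
\cL=\frac23+\frac\lambda2w^2+\frac w2\,\Psi(u),\qquad
\Psi(u)=\sum_c\Big\{\frac{2c\delta}3u_c+(1+c\delta)B(u_c)\Big\}.
\end{equation}
On $\|u\|_\infty\le6$, this gives $2R(\cL-2/3)=\Psi+O(1/R)$. The same holds for $\tL$, with $\tilde\Psi$ defined from the $\tilde B_c$. The error is uniform over rules, because $|\tilde B_c|\le7$ on $[-6,6]$.

Let $|\delta|=1/5$. By \eqref{eq:B}, each summand of $\Psi$ is at least
\[
-\tfrac2{15}|u_c|+\tfrac4{15}(|u_c|-1)_+-O(\sigma).
\]
Thus $\Psi\ge4/15-O(\sigma)$ when $\|u\|_\infty=5$, whereas $\Psi(u^\circ)\le2/15+O(\sigma)$. Since the rule is a descent rule, a minimizer $u'$ of $\tL$ satisfies $\|u'\|_\infty<5$.

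Changing one coordinate of $u'$ by $\pm1$ cannot lower $\tL$, so it lowers $\tilde\Psi$ by at most $O(1/R)$. For a given class $c$, take $c\delta=-1/5$ and increase $u'_c$ by one. Then take $c\delta=1/5$ and decrease the corresponding $u'_c$ by one. By convexity,
\[
\tilde B_c'(6)\ge\tfrac16-O(1/R),\qquad \tilde B_c'(-6)\le-\tfrac19+O(1/R).
\]
Since $\tilde B_c'(u_c^\circ)=O(\lambda^2)$, the law $Q_c$ gives mass at least $1/10$ to each of the intervals
\[
I_1=(R-6,\ R+u_c^\circ),\qquad I_2=(R+u_c^\circ,\ R+6).
\]

\smallskip\noindent\emph{Step 2: one cloud must cover both sides.}
Each interval receives mass at least $1/20$ from one of the two clouds. The intervals have length at most $6.5$. A normal law that gives probability at least $1/20$ to either one has standard deviation at most $52$ and mean within $92$ of $R$. Under such a law, $\E(R+u_c^\circ-Z_c)_+\le150$.

Score matching requires this expectation under $Q_c$ to be at least $\frac23(R-\frac12)>150$. So some cloud is not of this kind, and the other cloud must give mass at least $1/20$ to both intervals. Its density is at least $1/130$ at some point of each interval. By unimodality, the same bound holds at $R+u_c^\circ$. Applying \eqref{eq:hazard} on each side and integrating gives
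\begin{equation}\label{eq:stiff}
\tilde B_c(u_c^\circ+d)\ge B(u_c^\circ)+B'(u_c^\circ)\,d+\frac{d^2}{520}\qquad\text{for }|d|\le1 .
\end{equation}

\smallskip\noindent\emph{Step 3: the steps are short.}
Now fix $R$ and return to $\delta=0$. By \eqref{eq:B}, \eqref{eq:Psi} and \eqref{eq:stiff}, there are constants $k_1,k_2>0$, depending only on $R$, such that
\[
\tL(u^\circ+d)-\tL(u^\circ)\ge k_1\|d\|_\infty^2-k_2\lambda\|d\|_\infty\qquad\text{for }\|d\|_\infty\le1 .
\]
For small $\lambda$, the right side is positive when $\|d\|_\infty=1$. Every update that does not increase $\tL$ therefore has $\|d\|_\infty\le k_2\lambda/k_1$. The start is $u=0$. By induction, $\|u^{(t)}\|_\infty\le1/8$ for $t\le c_0C$, where $c_0=k_1/(8k_2)$.

On $\|u\|_\infty\le1/2$, we have $\cL=\frac23+\frac\lambda2\{R+(u_++u_-)/2\}^{-2}+O(\lambda^2)$. Comparing $u=0$ with $u^{(t)}$ and with $(1/2,1/2)$ gives
\[
\cL(\theta^{(0)})-\cL(\theta^{(t)})\le\frac\lambda{7R^3},\qquad \cL(\theta^{(0)})-\cL^*\ge\frac\lambda{3R^3}.
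\]
So at most $3/7$ of the initial gap has been removed.

Finally, constant classifiers have objective at least one, so \eqref{eq:start} holds. When $\delta=0$, we have $\Psi\ge4/3-O(\sigma)$ on $\|u\|_\infty=5$. Hence $\cS$ lies in $\|u\|_\infty<5$. There $|r_\theta(x_i)|\le3$ and $s_g(\theta)\asymp\sigma$. The standardized group radii are of order $1/\sigma$, so $A\asymp1/\sigma$.
\end{proof}

\section{Conclusion and Future Work}

\subsection{Conclusion}

When representatives are treated as data and trained on to completion, the number of clouds per group determines what can be guaranteed. One score-matching cloud can leave a permanent error proportional to the group diameter. Two clouds remove that error from every start satisfying \eqref{eq:start}, but the best two-cloud descent rule needs $\exp\{\Theta(A^2)\}$ rounds in the worst case to halve the objective gap. Three clouds give descent with a number of rounds polynomial in $A$. After the lifting covariance has been sent, both constructions use $O(p)$ numbers per group and round, the same order as clouded SMR.

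\subsection{Future Work}

First, the scales in Section~\ref{sec:construction} were chosen to keep the proofs short. We have not optimized the exponent $20$ or tested the constructions numerically. A practical version would compute a much tighter majorizing mixture.

Second, Theorem~\ref{thm:two} uses the descent property. We do not know whether a two-cloud rule that sometimes increases the objective can converge on every instance in a number of rounds polynomial in $A$.

Finally, our convergence results concern a common iterate, with stale representatives allowed. They do not cover nodes that keep separate iterates and use their own data exactly. Theorem~\ref{thm:major} shows that each such node would still minimize an upper bound on the centralized objective, which gives a starting point for that analysis.

\end{document}
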